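# A short proof of consistency for independent block identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leonardi, Lopez-Rosenfeld, Rodriguez, Severino and Sued showed that a penalized criterion based on the distribution function recovers the independent blocks of a random vector, eventually almost surely. We give a simpler proof of their theorem, under the same hypotheses. A minimizer is compared with two competitors: the empty set, and the set obtained by adding one cut. The first comparison excludes false cuts and the second excludes missing ones. The proof needs no separation constant and no bound between the empirical and population discrepancies. It also gives the sharp size of a penalty that prevents missed cuts.

**Keywords:** Model selection, points of independence, penalized criterion, strong consistency.

**MSC:** 62M10; 62G20

## 1 Introduction

Suppose that $d$ instruments placed along a river produce a vector of readings $\mathbf X=(X_1,\dots,X_d)$ each month. A dam between positions $u$ and $u+1$ may make the upstream readings independent of the downstream ones. Once all such positions are known, the law of $\mathbf X$ can be estimated one block at a time. This example led Leonardi et al. (2020) to propose an estimator of these positions and to prove its strong consistency. Our purpose is to simplify that proof.

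Whether two given vectors are independent can be decided by a test, such as those of Székely et al. (2007) or Gretton and Györfi (2010). The recovery of an unknown partition into independent groups is studied by Ryabko (2017) and by Marrelec and Giron (2023). For consecutive blocks, finite alphabets and iid data, Castro and Leonardi (2018) prove the consistency of a penalized likelihood estimator. The theorem of Leonardi et al. (2020) allows any law on $\mathbb R^d$ and any sampling scheme, provided that the distribution function is estimated at a suitable rate.

The only proof of this theorem that we know is the original one. It bounds the difference between an empirical discrepancy and its population version, and then compares every wrong candidate with the true set. We compare a minimizer with the empty set and with a set having one more point. The idea of adding one true cut is due, in this problem, to Castro and Leonardi (2018, proof of Theorem 2.3, case (a)), whose criterion is a sum over blocks. Comparison with a trivial candidate is also a standard device in penalized estimation. Our contribution is to show that these two comparisons suffice for the present criterion, although it is not a sum over blocks.

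Section 2 recalls the estimator and states the results. Section 3 compares the argument with the original one, and Section 4 contains the proofs.

## 2 Independent block estimator

Fix $d\ge2$ and let $\mathbf X$ have distribution function $F$ on $\mathbb R^d$. A set $U\subseteq\{1,\dots,d-1\}$ divides $\{1,\dots,d\}$ into $|U|+1$ consecutive *blocks*, by cutting after each $u\in U$. It is a *set of independence* if the corresponding subvectors of $\mathbf X$ are mutually independent. The target is

$$U^*=\{1\le u<d:\ (X_1,\dots,X_u)\text{ is independent of }(X_{u+1},\dots,X_d)\}.$$

Grouping the blocks on either side of a cut shows that

$$\text{every set of independence is contained in }U^*. \tag{1}$$

Leonardi et al. (2020) define the target as the set of independence that contains all the others. This is the same set, by (1) and because $\{u\}$ is a set of independence for each $u\in U^*$. We do not assume that such a largest set exists; see Remark 2.

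For a distribution function $G$ on $\mathbb R^d$ and a block $B$, let $G^B$ be the marginal of $G$ on $B$. It is obtained by sending the coordinates outside $B$ to $+\infty$, and we regard it as a function on $\mathbb R^d$. Writing $\|\cdot\|$ for the supremum norm, put

$$G_U=\prod_{B\text{ block of }U}G^B,\qquad \ell(U,G)=\|G_U-G\|.$$

Thus $G_\emptyset=G$, and $U$ is a set of independence exactly when $F_U=F$.

Let $\widehat F_n$ be a distribution function computed from $n$ observations, for example the empirical one, and write $\widehat F_{n,U}=(\widehat F_n)_U$. Given a penalty $\lambda_n>0$, the estimator $\widehat U_n$ is any minimizer of

$$\mathrm{PL}_n(U)=\ell(U,\widehat F_n)+\frac{\lambda_n}{|U|+1},\qquad U\subseteq\{1,\dots,d-1\}. \tag{2}$$

The following is Theorem 1 of Leonardi et al. (2020).

**Theorem 1** *Suppose that, with probability one,*

$$\|\widehat F_n-F\|\le a_n\quad\text{for all large }n, \tag{3}$$

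*and that $\lambda_n\to0$ and $a_n/\lambda_n\to0$. Then, with probability one, $\widehat U_n=U^*$ for all large $n$.*

**Remark 2** *The proof shows that a set minimizing (2) infinitely often is a set of independence and equals $U^*$. Some set does minimize infinitely often, since there are finitely many candidates. Taking $\widehat F_n=F$, $a_n=0$ and $\lambda_n=1/n$ therefore proves, for every $F$, that $U^*$ is the largest set of independence.*

One half of the proof applies to a single sample size. This gives the next statement, which is not needed for Theorem 1.

**Proposition 3** *If $\lambda_n>3d(d-1)\|\widehat F_n-F\|$, then $\widehat U_n\supseteq U^*$. For each $d\ge2$, the factor $3$ cannot be replaced by a smaller constant.*

## 3 Discussion

The original proof is elementary, and the gain here lies in the steps that are removed. That proof prepares its comparison with $U^*$ through three facts.

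1. Sets of independence are closed under unions and subsets, so that $\ell(U,F)=0$ for all $U\subseteq U^*$. This is stated there without proof.
2. There is an $\alpha>0$ such that $\ell(U,F)>\alpha$ for all other $U$.
3. The difference $|\ell(U,\widehat F_n)-\ell(U,F)|$ is $O(a_n)$ for every $U$. This requires propagating errors through products of up to $d$ marginals.

The proof below uses none of them. It never evaluates the population discrepancy $\ell(U,F)$ and never uses $U^*$ as a competitor. It keeps the observation that marginals inherit the bound (3), and its only error estimate for a product involves two factors.

Changing one block at a time also improves the dependence on the dimension. The bounds displayed in the original proof exclude the proper subsets of $U^*$ when $\lambda_n/a_n$ exceeds a quantity of order $d^3$. Proposition 3 excludes every set that misses a point of $U^*$ as soon as this ratio exceeds $3d(d-1)$.

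The applications to iid and mixing data in Leonardi et al. (2020) consist in verifying (3), so they are unaffected by the change of proof.

## 4 Proofs of theoretical results

**Proof of Theorem 1:** Fix a sample path on which (3) holds. Sending the coordinates outside a block $B$ to $+\infty$ gives, for all large $n$,

$$\|\widehat F_n^B-F^B\|\le a_n. \tag{4}$$

There are finitely many candidates, so it suffices to show that a set $U$ minimizing $\mathrm{PL}_n$ for infinitely many $n$ equals $U^*$. Below, $n$ is large and runs over these indices.

First compare $U$ with $\emptyset$:

$$\|\widehat F_{n,U}-\widehat F_n\|\le \mathrm{PL}_n(U)\le \mathrm{PL}_n(\emptyset)=\lambda_n.$$

Both $\lambda_n$ and $a_n$ tend to zero, so taking pointwise limits with (4) gives $F_U=F$. By (1), $U\subseteq U^*$.

Now suppose that $u\in U^*\setminus U$, and compare $U$ with $V=U\cup\{u\}$. The new cut splits one block $B$ of $U$ into blocks $L$ and $R$, and $F^B=F^LF^R$ because $u\in U^*$. The remaining factors of $\widehat F_{n,U}$ and $\widehat F_{n,V}$ coincide, and all marginals take values in $[0,1]$. Hence $\mathrm{PL}_n(U)\le\mathrm{PL}_n(V)$ and the triangle inequality give

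$$
\begin{aligned}
\frac{\lambda_n}{(|U|+1)(|U|+2)}
&\le \ell(V,\widehat F_n)-\ell(U,\widehat F_n)
\le\|\widehat F_{n,V}-\widehat F_{n,U}\|
\le\|\widehat F_n^L\widehat F_n^R-\widehat F_n^B\|\\
&\le\|\widehat F_n^L-F^L\|+\|\widehat F_n^R-F^R\|+\|F^B-\widehat F_n^B\|\le 3a_n.
\end{aligned}\tag{5}
$$

This contradicts $a_n/\lambda_n\to0$. Therefore $U=U^*$. □

**Proof of Proposition 3:** For any fixed $n$, (4) holds with $a_n=\|\widehat F_n-F\|$. A minimizer $U$ that misses a point of $U^*$ then satisfies (5), and $|U|\le d-2$. This forces $\lambda_n\le3d(d-1)a_n$, which proves the first claim.

For the second, let $0<c<3$. Choose $p\in(0,1)$ and $0<\varepsilon\le p(1-p)/2$ with $1+2p-\varepsilon>c$. Under $F$, let $X_1,X_2$ be independent, each equal to $0$ with probability $p$ and to $1$ otherwise, and let any other coordinates be $0$. Then $U^*=\{1,\dots,d-1\}$.

Under $\widehat F_n$, keep the other coordinates at $0$ and give the values $(0,0),(0,1),(1,0),(1,1)$ of the first two the masses

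$$p^2+\varepsilon,\qquad p(1-p)-2\varepsilon,\qquad p(1-p)-2\varepsilon,\qquad (1-p)^2+3\varepsilon.$$

At these four points $F$ equals $p^2,\,p,\,p,\,1$, while $\widehat F_n$ equals $p^2+\varepsilon,\,p-\varepsilon,\,p-\varepsilon,\,1$. Consequently $\|\widehat F_n-F\|=\varepsilon$ and

$$\ell(U^*,\widehat F_n)=p^2+\varepsilon-(p-\varepsilon)^2=(1+2p-\varepsilon)\varepsilon,\qquad \ell(U^*\setminus\{1\},\widehat F_n)=0.$$

Take $\lambda_n$ with $c\,\varepsilon<\lambda_n/(d(d-1))<(1+2p-\varepsilon)\varepsilon$. Then $\lambda_n>c\,d(d-1)\|\widehat F_n-F\|$, but

$$\mathrm{PL}_n(U^*)-\mathrm{PL}_n(U^*\setminus\{1\})=(1+2p-\varepsilon)\varepsilon-\frac{\lambda_n}{d(d-1)}>0.$$

So $U^*$, the only candidate containing $U^*$, is not a minimizer. □
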